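\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}[section]
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lev}{\mathrm{lev}}

\title{The price of unbounded entries for fractional posteriors\\ in 1-bit matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit matrix completion, the fractional posterior built on a spectral scaled Student prior is known to concentrate at the rate $rd\log(n\|M^*\|)/n$ under any sampling distribution. No bound on $M^*$ is assumed, but its norm enters the rate. We show that this dependence is real and that it is caused by rotation invariance. Over $d\times d$ matrices of rank $r\ge3$ with entries at most $\kappa\ge n$, every rotation-invariant prior with modest mass near zero has worst-case squared Hellinger error of order at least $rd\log\kappa/n$, up to a factor $\log^2(r\log\kappa)$, as long as $r\log\kappa\le\min(n/d,d^{1/11})$. In particular, there is a matrix of rank three, bounded on all entries that can be sampled, at which all these posteriors still have error of order $1/\log^2 d$ after $d^{12/11}$ observations. A prior that is not rotation invariant attains $rd\log(nd)/n$ whatever the norm. The loss also occurs under uniform sampling, where the exact worst-case rate of the Student posterior over rank-one matrices is $\sqrt{d/n}$.
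\end{abstract}

\section{Introduction}

In 1-bit matrix completion one observes binary responses at randomly chosen entries of a $d_1\times d_2$ matrix, and the matrix $M^*$ of log-odds is assumed to have small rank $r$. Write $d=\max(d_1,d_2)$. The first guarantees, of order $\sqrt{rd/n}$ from $n$ observations, are due to \citet{Davenport14} and \citet{cai2013}. The fast rate $rd/n$ was obtained up to a logarithm by \citet{klopp2015}; see also \citet{alaya2019}. All these results assume a known bound $\|M^*\|_\infty\le\kappa$. Some such bound is needed to estimate $M^*$ itself, because the link function saturates. It is not needed to predict the responses: \citet{srebro2004} showed that the rank alone controls the generalization error for bounded losses.

Bayesian methods for this problem were analysed by \citet{cottet2018} and \citet{mai2024}. The latter paper uses the fractional posterior \citep{bhattacharya2019,alquier2020} with a Gaussian factorization prior and with the spectral scaled Student prior of \citet{dalalyan2020}. For the Student prior it proves concentration at the rate
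\begin{equation}\label{eq:mai}
\frac{rd\,\log(1+n\|M^*\|_F)}{n}
\end{equation}
under an arbitrary sampling distribution, and it points out that no boundedness assumption is made. The bound \eqref{eq:mai} is, however, not uniform over matrices of rank $r$. A low-rank matrix that is bounded wherever it is sampled can be exponentially large elsewhere, and then \eqref{eq:mai} says nothing. One would like to know whether the norm in \eqref{eq:mai} comes from the proof, from this particular prior, or from the way low-rank priors are generally built.

We show that it comes from the way the priors are built. Both priors in \citet{mai2024} are invariant under rotations. So is every prior whose density depends only on the singular values, such as the nuclear norm prior studied by \citet{tolbert2026}. Invariance on one side also holds for every mixture of laws with i.i.d.\ centred Gaussian rows, which are the laws used by \citet{matsuda2026}. Our main result is a lower bound for all such priors at once, under a mild condition on their mass near zero. It matches \eqref{eq:mai} up to a logarithmic factor in $r\log\|M^*\|_\infty$, so the Student prior is nearly optimal in this class. The class as a whole is far from optimal. Already at rank three, all its members can miss the signal entirely with polynomially more observations than another prior needs.

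The main result uses a non-uniform sampling distribution. We also treat uniform sampling, where we determine the worst-case rate of the Student posterior over all rank-one matrices up to constants. It is the slow rate $\sqrt{d/n}$. To our knowledge, the only earlier lower bounds that apply to these posteriors are minimax bounds of order $rd/n$, such as that of \citet{klopp2015}.

The proofs draw on several earlier ideas. Lower bounds for posteriors through sets of small prior mass go back to \citet{castillo2008}, and \citet{agapiou2024} showed that Gaussian priors are slow for spatially inhomogeneous functions. A logarithmic dependence on the norm is also familiar in online logistic regression \citep{foster2018}. In those settings there is one regression function. Here there are $d$ of them in a common three-dimensional space, and the prior is allowed to know that space. Our construction stacks many copies of a point-line configuration at geometrically separated scales. The configuration is a variant of the one by which \citet{hatami2022} separated sign-rank from discrepancy. The scales are handled by the elliptical potential argument from linear bandits \citep{abbasi2011,russo2013}. The logistic loss grows only linearly, so a posterior draw may be very large at a few observed entries. We control this with an offset Rademacher process \citep{liang2015} and leverage scores, in the spirit of $\ell_1$ row sampling \citep{talagrand1990,cohen2015}.

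Section~\ref{sec:model} gives the notation, the model and the priors. Section~\ref{sec:main} contains the results for general rotation-invariant priors, and Section~\ref{sec:student} the exact rate for the Student prior under uniform sampling. The proofs are in Section~\ref{sec:proofs}.

\section{Notations and method}\label{sec:model}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$. The Euclidean norm of a vector $u$ is $|u|$ and its $\ell_1$ norm is $|u|_1$. For a matrix $M$, $\|M\|_\infty$ is the largest absolute entry and $\|M\|_F$ is the Frobenius norm. For laws $P,Q$ with densities $p,q$, we put $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, and $\KL(P,Q)$ is the Kullback--Leibler divergence. Throughout, $d_2\le d_1$ and $\alpha\in(0,1)$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\alpha$ and may change from line to line.

\subsection{1-bit matrix completion}

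Let $\Pi$ be a distribution on $[d_1]\times[d_2]$ and let $f(x)=e^x/(1+e^x)$. Under $P_M$, a pair $(\omega,Y)$ is drawn by taking $\omega\sim\Pi$ and then $Y=1$ with probability $f(M_\omega)$, and $Y=-1$ otherwise. We observe $n$ independent pairs $(\omega_l,Y_l)$ from $P_{M^*}$. With $L_n(M)=\prod_{l=1}^nf(Y_lM_{\omega_l})$, the fractional posterior and its predictive distribution are
\[
\pi_{n,\alpha}(\dd M)\propto L_n^\alpha(M)\,\pi(\dd M),\qquad
\hat P=\int P_M\,\pi_{n,\alpha}(\dd M).
\]
We measure the error by
\[
\mathcal E_n(\pi)=\int H^2(P_M,P_{M^*})\,\pi_{n,\alpha}(\dd M).
\]
By convexity, $\mathcal E_n(\pi)\ge H^2(\hat P,P_{M^*})$. The $\alpha$-R\'enyi divergence is at least $cH^2$, so our lower bounds also hold for that loss. For $\kappa\in(0,\infty]$, let
\[
\mathcal M(r,\kappa)=\{M\in\R^{d_1\times d_2}:\operatorname{rank}(M)\le r,\ \|M\|_\infty\le\kappa\}.
\]

\subsection*{Two low-rank priors}

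The spectral scaled Student prior, with the scale used by \citet{mai2024}, is
\[
\pi_{st}(M)\propto\det(\tau^2I_{d_1}+MM^\top)^{-(d_1+d_2+2)/2},\qquad\tau=1/n.
\]
The factorization prior is the law of $UV^\top$, where $U$ and $V$ have $K\le d_2$ columns. Given $\gamma_1,\dots,\gamma_K$, their rows are independent $\mathcal N(0,\operatorname{diag}(\gamma))$. The $\gamma_k$ are i.i.d.\ Gamma or inverse-Gamma with shape $a$ and scale $b$.

\section{Main results}\label{sec:main}

We make two assumptions on the prior. It may otherwise be arbitrary, and it may depend on $n$, on $\Pi$ and even on $M^*$.

\begin{assume}\label{as:inv}
If $M\sim\pi$, then $OM\sim\pi$ for every orthogonal $d_1\times d_1$ matrix $O$.
\end{assume}

\begin{assume}\label{as:mass}
For the rate $\rho_n$ under consideration, $\pi(\|M\|_\infty\le2d_1/n)\ge e^{-n\rho_n}$.
\end{assume}

Assumption~\ref{as:mass} is a prior mass condition of the usual type. It is imposed only at the zero matrix, and only at the slow rate $\rho_n$ of the next theorem.

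\begin{theorem}\label{th:main}
There are constants $c,C,R_0>0$, depending only on $\alpha$, with the following property. Let $\sqrt{d_1}\le d_2\le d_1$, $r\ge3$ and $\kappa\in[d_1,\infty]$. Put
\[
R=\min\Big\{r\log\kappa,\ \frac n{d_1},\ d_1^{1/11}\Big\},\qquad
\rho_n=c\,\frac{d_1R}{n\log^2R},
\]
and suppose that $R\ge R_0$. Then there are a sampling distribution $\Pi$ and a matrix $M^*\in\mathcal M(r,\kappa)$ such that, for every prior satisfying Assumptions~\ref{as:inv} and~\ref{as:mass},
\[
\PP\big[\mathcal E_n(\pi)\ge H^2(\hat P,P_{M^*})\ge\rho_n\big]\ge1-R^{-1/2}.
\]
Moreover, $|M^*_{ij}|\le1$ whenever $\Pi_{ij}>0$, and $H^2(P_0,P_{M^*})\le C\rho_n$.
\end{theorem}

The last inequality says that the posterior predicts no better, up to a constant factor, than the zero matrix.

\begin{remark}\label{rem:priors}
Both priors of Section~\ref{sec:model} satisfy Assumption~\ref{as:inv}. They also satisfy Assumption~\ref{as:mass} when $R$ is large, since $n\rho_n/d_1\to\infty$ with $R$. For $\pi_{st}$, \eqref{eq:dal} below and Markov's inequality show that the mass in question is at least $3/4$. For the factorization prior, all $\gamma_k$ are at most $b$ with probability at least $e^{-C_ad_1}$, and given such $\gamma$ the mean of $\|M\|_F^2$ is at most $d_1d_2Kb^2$. The mass is therefore at least $\frac34e^{-C_ad_1}$ whenever $b\le1/(n\sqrt K)$. The value of $b$ used by \citet{mai2024} is of much smaller order.
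\end{remark}

Taking $r=3$ and $\kappa=\infty$ rules out every polynomial rate in $d_1/n$.

\begin{corollary}\label{cor:three}
Let $\sqrt{d_1}\le d_2\le d_1$ and $R_0d_1\le n\le d_1^{12/11}$. There are $\Pi$ and a matrix $M^*$ of rank at most three such that every prior as in Theorem~\ref{th:main} satisfies
\[
\PP\Big[\mathcal E_n(\pi)\ge\frac c{\log^2(n/d_1)}\Big]\ge1-\sqrt{d_1/n}.
\]
\end{corollary}

For finite $\kappa$, Theorem~\ref{th:main} identifies the best rate available to rotation-invariant priors.

\begin{corollary}\label{cor:sharp}
Let $\sqrt{d_1}\le d_2\le d_1$, $r\ge3$, $\kappa\ge n$ and $R_0\le r\log\kappa\le\min(n/d_1,d_1^{1/11})$. Then
\[
\frac c{\log^2(r\log\kappa)}\cdot\frac{rd_1\log\kappa}n
\ \le\ \inf_\pi\ \sup_\Pi\ \sup_{M^*\in\mathcal M(r,\kappa)}\E\,\mathcal E_n(\pi)
\ \le\ C\,\frac{rd_1\log\kappa}n,
\]
where the infimum is over the priors of Theorem~\ref{th:main}. The upper bound is achieved by $\pi_{st}$.
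\end{corollary}

The upper bound is \eqref{eq:mai}, so the new part is the lower bound. The factor $\log\kappa$ does not reflect the difficulty of the statistical problem. This follows from the counting argument of \citet{srebro2004}, which we record in Bayesian form. Let $\langle M\rangle$ be obtained from $M$ by clipping each entry to $[-n,n]$ and rounding it towards zero to a multiple of $1/n$. Let $\pi^\circ$ choose $r\in\{0,\dots,d_2\}$ with probability proportional to $2^{-r}$, and then a uniform element of the finite set $\{\langle M\rangle:\operatorname{rank}(M)\le r\}$.

\begin{theorem}\label{th:free}
For all $n\ge2$ and $r\in[d_2]$,
\[
\sup_\Pi\ \sup_{M^*\in\mathcal M(r,\infty)}\E\,\mathcal E_n(\pi^\circ)\le C\,\frac{rd_1\log(nd_1)}n .
\]
\end{theorem}

\begin{remark}
The prior $\pi^\circ$ satisfies Assumption~\ref{as:mass} and is invariant under permutations and sign changes of rows and columns. It lacks only rotation invariance. At $n=\lfloor d_1^{12/11}\rfloor$, on the instance of Corollary~\ref{cor:three}, its error is $O(d_1^{-1/11}\log d_1)$, against at least $c/\log^2d_1$ for the invariant priors. We do not claim that its posterior can be computed efficiently.
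\end{remark}

\begin{remark}
Saturation of the link plays no part in Theorem~\ref{th:main}, since every entry that can be observed lies in $[-1,1]$. We have not optimized the exponent $1/11$. We do not know whether the factor $\log^2R$ can be removed, so Corollary~\ref{cor:three} gives a logarithmic lower bound and stops short of inconsistency.
\end{remark}

\section{Results with the spectral scaled Student prior under uniform sampling}\label{sec:student}

The sampling distribution in Theorem~\ref{th:main} is adapted to $M^*$. The next result shows that the fast rate is also lost when all entries are equally likely and the rank is one.

\begin{theorem}\label{th:unif}
Let $\Pi$ be uniform. There are $c,C>0$, depending only on $\alpha$, such that for $n\ge3$ and $d_1\log^2n\le n\le c\,d_1d_2^2$,
\[
c\sqrt{\frac{d_1}n}\ \le\ \sup_{M^*\in\mathcal M(1,\infty)}\E\,\mathcal E_n(\pi_{st})\ \le\ C\sqrt{\frac{d_1}n}.
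\]
\end{theorem}

\begin{remark}
The lower bound is attained at $M^*_{ij}=2^{s(i)-t(j)}$, where $s(i)$ and $t(j)$ take about $\sqrt{n/d_1}$ integer values. This is a simple response model. A person of ability $s$ almost always answers an item correctly if its difficulty $t$ is well below $s$, and guesses if $t$ is well above $s$. The upper bound does not follow from \eqref{eq:mai}, as it holds however large $M^*$ is. For $r\ge2$ and uniform sampling the lower bound still applies, but we do not determine the exact rate.
\end{remark}

\section{Proofs}\label{sec:proofs}

We write $d=d_1$ and
\[
\Lambda(M)=\log\frac{L_n(M)}{L_n(M^*)},\qquad Z_n=\int e^{\alpha\Lambda}\,\dd\pi,\qquad h(x)=\log\cosh(x/2).
\]
Thus $\log f(Yx)=Yx/2-h(x)-\log2$, which is $1$-Lipschitz in $x$. The function $h$ is even and convex, and it satisfies $h(2x)\le4h(x)$ and $c\min(x^2,|x|)\le h(x)\le\min(x^2,|x|)$. Hence, for any finite family $(m_e)_{e\in E}$,
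\begin{equation}\label{eq:l1}
\sum_{e\in E}|m_e|\le C\Big(\#E\sum_{e\in E}h(m_e)\Big)^{1/2}+C\sum_{e\in E}h(m_e).
\end{equation}
If $|x^*|\le1$, the squared Hellinger distance between the Bernoulli laws with parameters $f(x)$ and $f(x^*)$ is at least
\begin{equation}\label{eq:hel}
(f(x)-f(x^*))^2\ge c\min\{(x-x^*)^2,1\}.
\end{equation}
The lemmas used below are stated and proved in Section~\ref{sec:lemmas}.

\subsection{Proofs for Section~\ref{sec:main}}

In the hard instance, each row corresponds to a line in the plane and has a level. At its own level it is sampled at points just above and just below its line. At each higher level it is sampled at one unrelated point, where it is close to zero.

\begin{definition}\label{def:design}
Fix a large integer $N$ and $\delta\in(0,1)$, and put $\ell=\log N$. Let
\[
\mathcal Y=\{1/N^2,2/N^2,\dots,1\}\times\{-3,-2,\dots,2N^2+3\},\qquad\mathcal Q=[N]\times\mathcal Y,
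\]
so that $\#\mathcal Q\le3N^5$. Let $x=(x_0,x_1)$ be uniform on $[0,N^2]^2$, and put $F_x(y)=y_2-x_0-x_1y_1$ for $y=(y_1,y_2)\in\mathcal Y$. Given $x$, a \emph{signed point} $(y,g)$ is drawn as follows. The coordinate $y_1$ and the sign $g\in\{-1,1\}$ are independent and uniform, and $y_2$ is the integer nearest to $x_0+x_1y_1+2g$. Then $gF_x(y)\in[3/2,5/2]$. Also $|F_x|\le N^3$ on all of $\mathcal Y$. Let $\mu$ be the law of $y$, averaged over $x$.

A \emph{row design} $\xi$ consists of three independent parts:
\begin{itemize}
\item a level $s$, uniform on $[N]$;
\item points $z^1,\dots,z^N$, i.i.d.\ with law $\mu$;
\item a vector $x$ as above, with signed points $(y^j,g^j)$, $j\in[N]$, that are i.i.d.\ given $x$.
\end{itemize}
Its \emph{blank slots} are the elements $(t,z^t)\in\mathcal Q$ with $t>s$. Its \emph{signal slots} are the elements $(s,y^j)$, $j\in[N]$, counted with multiplicity. For $A\ge1$ define the closed convex set
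\[
B(\xi,A)=\Big\{m\in\R^{\mathcal Q}:\ \sum_{\text{slots }e}h(m_e)\le A\delta^2N,\quad\sum_{j=1}^Ng^jm_{(s,y^j)}\ge\frac{\delta N}A\Big\}.
\]
\end{definition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $N=\lfloor R/(10^4\log R)\rfloor$, so that $10^4N\ell\le R$. Put
\[
T=5000\,\ell,\qquad\delta=c_1/\ell,\qquad V=T\delta^2Nd.
\]
The constant $c_1\in(0,1)$ and row designs $\xi_1,\dots,\xi_d$ will be chosen in Step~4. Steps~1--3 hold for every such choice once $R$ is large, with constants that do not depend on the choice. For fixed $c_1$, $V$ is of order $dR/\log^2R$. We take $c$ in the definition of $\rho_n$ so that $n\rho_n\le V/144$, and $R_0$ so large that $V\ge d$.

\medskip\noindent\emph{Step 1: the instance.}
Since $3N^5<\sqrt d\le d_2$, we may identify $\mathcal Q$ with a proper subset of the columns. Split $[N]$ into at most $\lfloor r/3\rfloor$ intervals, each of length at most $5N/r+1$. Set
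\[
M^*_{i,(t,y)}=\delta N^{3(s_i-t)}F_{x_i}(y)\quad\text{if $s_i$ and $t$ lie in the same interval},
\]
and let all other entries be zero. Here $s_i$ and $x_i$ belong to $\xi_i$. Each interval contributes rank at most three. Moreover,
\[
\log\|M^*\|_\infty\le15N\ell/r+3\ell\le\log\kappa,
\]
because $10^4N\ell\le r\log\kappa$ and $11\ell\le\log d\le\log\kappa$. Thus $M^*\in\mathcal M(r,\kappa)$.

We regard the slots of $\xi_i$ as entries in row $i$. On a blank slot $|M^*_e|\le\delta$. On a signal slot with sign $g_e$ we have $g_eM_e^*\in[3\delta/2,5\delta/2]$. There are at most $2Nd$ slots, and $2NdT\le Rd\le n$. Let $\Pi$ give mass $T/n$ to each slot, and put the remaining mass on one entry in a column outside $\mathcal Q$. Then $|M^*|\le1$ on the support of $\Pi$, and $H^2(P_0,P_{M^*})\le CV/n$.

We let each observation remember the slot from which it was drawn; this does not affect the likelihood. Let $n_e$ be the number of observations in slot $e$ and $Y_e$ the sum of their labels. Call $e$ \emph{good} if $n_e\ge T/2$ and $|Y_e|\le n_e/10$. Call a row good if all its slots are good. The labels have mean at most $1/20$ in absolute value. By the Chernoff and Hoeffding bounds, a slot fails to be good with probability at most $e^{-T/8}+2e^{-T/1600}\le3N^{-3}$. Hence, with probability at least $1-6/N$, all but $d/N$ rows are good.

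\medskip\noindent\emph{Step 2: the normalizing constant.}
The variable $\Lambda(0)$ is a sum of $n$ independent terms. It has mean at least $-CV$ and variance at most $CV$. If $\|M\|_\infty\le2d/n$, then $\Lambda(M)\ge\Lambda(0)-2d$. By Chebyshev's inequality and Assumption~\ref{as:mass}, with probability at least $1-C/V$,
\begin{equation}\label{eq:Z}
Z_n\ge e^{-C_2V}
\end{equation}
for an absolute constant $C_2$.

\medskip\noindent\emph{Step 3: posterior draws are small on good rows.}
Fix $M$ and put $\Delta=M-M^*$. Slot $e$ contributes
\[
\Lambda_e=Y_e\Delta_e/2-n_e\big(h(M_e)-h(M_e^*)\big)
\]
to $\Lambda(M)$. We claim that, for a small $c_2=c_2(\alpha)>0$,
\begin{equation}\label{eq:slot}
\E\big[\exp\big(\alpha\Lambda_e+c_2Th(\Delta_e)\one_{e\text{ good}}\big)\,\big|\,n_e\big]\le1.
\end{equation}
By \eqref{eq:hel} and \eqref{eq:young} below, $\E[e^{\alpha\Lambda_e}\mid n_e]\le\exp(-cn_e\min(\Delta_e^2,1))$. This proves \eqref{eq:slot} if $n_e<T/2$ or $|\Delta_e|\le2$. Suppose that $n_e\ge T/2$ and $|\Delta_e|>2$. Since $h(x)\ge0.12|x|$ for $|x|\ge1$ and $\delta$ is small, a good slot has $\Lambda_e\le-n_e|\Delta_e|/20$. The left side of \eqref{eq:slot} is then at most
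\[
e^{-(\alpha/40-c_2)T|\Delta_e|}+e^{-cT/2}\le1.
\]

Given the counts, the slots are independent, and the one remaining entry contributes a factor of mean at most one. Therefore
\[
\E\int\exp\Big(\alpha\Lambda+c_2T\sum_{e\text{ good}}h(\Delta_e)\Big)\dd\pi\le1.
\]
The integral is at most $e^V$ with probability at least $1-e^{-V}$. When this and \eqref{eq:Z} hold, the posterior gives mass at least $1-e^{-V}$ to the event $c_2T\sum_{e\text{ good}}h(\Delta_e)\le(C_2+2)V$. For each row define
\[
a_i=\frac1{\delta^2N}\sum_{\text{slots }e\text{ of row }i}h(M_e),\qquad
b_i=\frac1{\delta N}\sum_{\text{signal slots }e\text{ of row }i}g_eM_e .
\]
Since $h(M_e)\le2h(\Delta_e)+2h(M_e^*)$, on that event we have
\begin{equation}\label{eq:A1}
\sum_{i\text{ good}}a_i\le A_1d,
\end{equation}
where $A_1$ depends only on $\alpha$.

\medskip\noindent\emph{Step 4: posterior draws miss the signal.}
For $A\ge1$ and $\beta\in(0,1/4]$, let $\mathcal B$ be the set of matrices for which at least $4\beta d$ rows $i$, restricted to $\mathcal Q$, lie in $B(\xi_i,A)$. These are the rows with $a_i\le A$ and $b_i\ge1/A$. By \eqref{eq:l1}, $|b_i|\le C\sqrt{a_i}+C\delta a_i$, and $\sqrt{a_i}\le a_i/\sqrt A$ when $a_i>A$. Hence every $M\notin\mathcal B$ that satisfies \eqref{eq:A1} has
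\begin{equation}\label{eq:b}
\frac1d\sum_{i\text{ good}}b_i\le\frac1A+4C\beta\sqrt A+\frac{CA_1}{\sqrt A}+CA_1\delta\le\frac12 .
\end{equation}
For the last inequality we fix $A$ large and then $\beta$ small, both depending only on $\alpha$, and take $R$ large.

Apply Lemma~\ref{lem:key} with $4A$ and $\beta$. It gives $\varepsilon>0$ and $k=\varepsilon N/\ell$. Since $V=5000c_1^2Nd/\ell$, we can fix $c_1\le\varepsilon$ so that $\beta^2kd/2\ge(C_2+2)V$. We have $d\ge R^{11}\ge N^{11}\ell$, and we take the row designs supplied by that lemma. For $t\in[1,2]$ we have $tB(\xi_i,A)\subset B(\xi_i,4A)$. Lemma~\ref{lem:inv} therefore gives $\pi(\mathcal B)\le e^{-(C_2+2)V}$. By Lemma~\ref{lem:basic}(i) and \eqref{eq:Z}, $\pi_{n,\alpha}(\mathcal B)\le e^{-V}$ outside a further event of probability $e^{-V}$.

Consider the bounded statistic
\[
\Gamma(M)=\frac1{Nd}\sum_{\text{signal slots }e}g_e\big(2f(M_e)-1\big).
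\]
We have $|2f(x)-1-x/2|\le Ch(x)$. By \eqref{eq:A1} and \eqref{eq:b}, with posterior probability at least $1-2e^{-V}$,
\[
\Gamma(M)\le1/N+\delta/4+CA_1\delta^2\le\delta/3 .
\]
So the posterior mean of $\Gamma$ is at most $\delta/2$, whereas $\Gamma(M^*)\ge\tanh(3\delta/4)\ge2\delta/3$. Let $\hat p_e$ be the posterior mean of $f(M_e)$. The average of $|\hat p_e-f(M_e^*)|$ over the $Nd$ signal slots is then at least $\delta/12$. Hence
\[
H^2(\hat P,P_{M^*})\ge\frac Tn\sum_{\text{signal slots }e}\big(\hat p_e-f(M^*_e)\big)^2\ge\frac V{144\,n}\ge\rho_n .
\]
The excluded events have total probability at most $6/N+C/V+2e^{-V}\le R^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:three} and~\ref{cor:sharp}]
Apply Theorem~\ref{th:main}, with $R=n/d_1$ in the first case and $R=r\log\kappa$ in the second. For the upper bound, $\pi_{st}$ satisfies both assumptions by Remark~\ref{rem:priors}. Use Lemma~\ref{lem:basic}(ii) and (iii) with $M'=M^*$, noting that $n\|M^*\|_F\le nd_1\kappa\le\kappa^3$.
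\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
A family of $q\ge p$ real polynomials of degree at most two in $p$ variables takes at most $(Cq/p)^p$ sign patterns in $\{-,0,+\}^q$ \citep{warren1968,pollack1993}. Write a matrix of rank at most $r$ as a product of two factors, with $p=r(d_1+d_2)$ entries in total. Then $\langle M\rangle$ is determined by the signs of the $q=d_1d_2(2n^2+1)$ polynomials $M_{ij}-a/n$, where $a$ is an integer with $|a|\le n^2$. Hence
\[
-\log\pi^\circ(\{\langle M^*\rangle\})\le Crd_1\log(nd_1).
\]
At an entry with $|M^*_{ij}|\le n$, the Kullback--Leibler divergence between the two Bernoulli laws is at most $1/n$, by the Lipschitz property. At any other entry it is at most $-\log f(n)\le1/n$. So $\KL(P_{M^*},P_{\langle M^*\rangle})\le1/n$. Apply Lemma~\ref{lem:basic}(ii) with $\varrho$ the point mass at $\langle M^*\rangle$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:student}}

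\begin{proof}[Proof of Theorem~\ref{th:unif}]
Let $M^*$ have rank at most one. Take $M'$ from Lemma~\ref{lem:compress} with $L=\sqrt{n/d}\ge\log n$. Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:logZ}
\E[-\log Z_n]\le\frac{2n}L+1+Cd\log(1+nde^{2L})\le C_3\sqrt{nd}.
\end{equation}
The upper bound now follows from Lemma~\ref{lem:basic}(ii).

For the lower bound, let $M^*$ be the matrix of Lemma~\ref{lem:stair} with $N=\lceil C_4\sqrt{n/d}\rceil$. The constant $C_4$ is chosen below, and $N\le d_2$ if the constant in the condition $n\le cd_1d_2^2$ is small. Since $\E Z_n\le1$, we have $\E(\log Z_n)_+\le1$. By \eqref{eq:logZ} and Markov's inequality, with probability at least $3/4$,
\[
Z_n\ge\exp(-4C_3\sqrt{nd}-4).
\]
Let $\mathcal B=\{M:H^2(P_M,P_{M^*})\le c_3/N\}$. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:stair}, $\int_{\mathcal B}e^{\alpha\Lambda}\dd\pi_{st}\le4e^{-c_3Nd}$ with probability at least $3/4$. If $C_4$ is large, it follows that $\pi_{n,\alpha}(\mathcal B)\le1/2$ with probability at least $1/2$. Hence $\E\,\mathcal E_n(\pi_{st})\ge c_3/(4N)$.
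\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

The first two lemmas are standard. We use two facts from \citet[Lemmas 1 and 2]{dalalyan2020}: for any $M'$ of rank $r\ge1$,
\begin{equation}\label{eq:dal}
\begin{gathered}
\int\|M\|_F^2\,\dd\pi_{st}\le d_1d_2\tau^2,\\
\KL\big(\pi_{st}(\cdot-M'),\pi_{st}\big)\le2r(d_1+d_2+2)\log\Big(1+\frac{\|M'\|_F}{\tau\sqrt{2r}}\Big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\alpha'=\min(\alpha,1-\alpha)$. For all $\Pi$, $M^*$ and $\pi$:
\begin{itemize}
\item[(i)] $\E\int_{\mathcal B}e^{\alpha\Lambda}\dd\pi\le\pi(\mathcal B)$ for every Borel set $\mathcal B$.
\item[(ii)] For every probability measure $\varrho$,
\[
\alpha'n\,\E\,\mathcal E_n(\pi)\le\E[-\log Z_n]\le n\int\KL(P_{M^*},P_M)\,\dd\varrho+\KL(\varrho,\pi).
\]
\item[(iii)] If $\pi=\pi_{st}$ and $\operatorname{rank}(M')\le r$, then
\[
\E[-\log Z_n]\le n\KL(P_{M^*},P_{M'})+1+2r(d_1+d_2+2)\log(1+n\|M'\|_F).
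\]
\end{itemize}
\end{lemma}

\begin{proof}
The inequality $p^\alpha q^{1-\alpha}\le\alpha p+(1-\alpha)q-\alpha'(\sqrt p-\sqrt q)^2$ gives, for any two laws,
\begin{equation}\label{eq:young}
\int p^\alpha q^{1-\alpha}\le e^{-\alpha'H^2(P,Q)}.
\end{equation}
So $\E\exp(\alpha\Lambda(M)+\alpha'nH^2(P_M,P_{M^*}))\le1$ for every $M$, which implies (i). By Jensen's inequality,
\[
\log Z_n+\alpha'n\,\mathcal E_n(\pi)\le\log\int e^{\alpha\Lambda+\alpha'nH^2}\dd\pi,
\qquad
\log Z_n\ge\alpha\int\Lambda\,\dd\varrho-\KL(\varrho,\pi).
\]
Taking expectations gives (ii). For (iii) take $\varrho=\pi_{st}(\cdot-M')$. The entries of a draw from $\pi_{st}$ are identically distributed, so \eqref{eq:dal} gives $\int|M_{ij}-M'_{ij}|\,\dd\varrho\le1/n$. By the Lipschitz property, $\int\KL(P_{M^*},P_M)\,\dd\varrho\le\KL(P_{M^*},P_{M'})+1/n$.
\end{proof}

We represent a centred Gaussian law $\nu$ on $\R^p$ as the law of $m=\Phi\gamma$. Here $\gamma$ is standard Gaussian in $\R^p$ and $\Phi$ is a square matrix with rows $\phi_e$.

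\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(i)] If $B$ is closed and convex and $\nu(B)\ge e^{-k}$, then there is $u$ with $|u|^2\le2k$ and $\Phi u\in B$.
\item[(ii)] For every set $E$ of coordinates, every $a\in\R^E$ and all $\theta,t>0$,
\[
\nu\big(|m_E-a|^2\le t\big)\le e^{\theta t/2}\det\Big(I+\theta\sum_{e\in E}\phi_e\phi_e^\top\Big)^{-1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i) take $u=\E[\gamma\mid\Phi\gamma\in B]$. Then $\Phi u\in B$, and $e^{|u|^2}\le\E[e^{u^\top\gamma}\mid\Phi\gamma\in B]\le e^{k+|u|^2/2}$. In (ii), the probability is largest at $a=0$ by the inequality of \citet{anderson1955}. Apply Markov's inequality to $e^{-\theta|m_E|^2/2}$, whose mean is the determinant factor.
\end{proof}

The next lemma reduces all rotation-invariant priors to Gaussian laws for a single row.

\begin{lemma}\label{lem:inv}
Let $\beta\in(0,1/4]$, and let $k$ and $d$ be larger than a constant depending on $\beta$. For $i\in[d]$, let $B_i,B_i^+\subset\R^{d_2}$ be Borel sets with $tB_i\subset B_i^+$ for all $t\in[1,2]$. Suppose that, for every centred Gaussian law $\nu$, at most $\beta d$ indices satisfy $\nu(B_i^+)>e^{-k}$. Then every prior satisfying Assumption~\ref{as:inv} has
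\[
\pi\big(\text{the $i$th row of $M$ lies in $B_i$ for at least $4\beta d$ indices $i$}\big)\le e^{-\beta^2kd/2}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $M=OM_0$, where $M_0$ is fixed and $O$ is a Haar orthogonal matrix with rows $o_i$. Let $q=\lceil\beta d\rceil$. Independently of $O$, draw $i_1,\dots,i_q$ from $[d]$ without replacement. Let $P_a$ be the projection onto the orthogonal complement of $o_{i_1},\dots,o_{i_{a-1}}$, which has dimension $p=d-a+1$. Let $\nu_a$ be the law of $M_0^\top\gamma$ for $\gamma\sim\mathcal N(0,2P_a/p)$. Call step $a$ a \emph{surprise} if
\[
M_0^\top o_{i_a}\in B_{i_a}\qquad\text{and}\qquad\nu_a(B^+_{i_a})\le e^{-k}.
\]

First fix the indices. Given the earlier rows, $o_{i_a}$ has the law of $\gamma/|\gamma|$. The norm $|\gamma|$ is independent of this direction and lies in $[1,2]$ with probability at least $1/2$. So each step is a surprise with conditional probability at most $2e^{-k}$. The probability of at least $\beta q$ surprises is therefore at most $2^q(2e^{-k})^{\beta q}$.

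Now fix instead a matrix $O$ for which the event in the statement holds. At each step, at least $4\beta d-\beta d-(a-1)\ge2\beta d$ of the remaining indices would give a surprise. The number of surprises thus stochastically dominates a $\mathrm{Bin}(q,2\beta)$ variable, and it is at least $\beta q$ with probability at least $1/2$. By Fubini's theorem, the event has probability at most $2^{q+1}(2e^{-k})^{\beta q}\le e^{-\beta^2kd/2}$.
\end{proof}

We return to Definition~\ref{def:design}. The signs are almost uncorrelated with every bounded feature map that does not depend on the line.

\begin{lemma}\label{lem:lines}
If $\chi$ maps $\mathcal Y$ into the unit ball of a Euclidean space, then $\E\,\big|\E[g\chi(y)\mid x]\big|^2\le50\,\ell/N^2$.
\end{lemma}

\begin{proof}
The left side equals $\E[gg'\chi(y)^\top\chi(y')]$, where the two signed points are independent given $x$. The event $y_1=y_1'$ contributes at most $N^{-2}$. Otherwise condition on $y_1,y_1',g'$, and write $|y_1-y_1'|=j/N^2$. There is an affine function equal to $4$ at $y_1$ and to $0$ at $y_1'$, and both its coefficients are at most $4N^2/j$ in absolute value. Adding these coefficients to $x$ and changing $g$ from $1$ to $-1$ leaves $(y,y')$ unchanged. This shift changes the law of $x$ by at most $8/j$ in total variation. So the conditional expectation is at most $8/j$. Each value of $j$ has probability at most $2/N^2$, and the total is at most $(1+16(1+2\ell))/N^2$.
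\end{proof}

The following lemma is the core of the argument.

\begin{lemma}\label{lem:key}
For all $A\ge1$ and $\beta>0$ there is $\varepsilon\in(0,1)$ with the following property. Fix $c_1\in(0,\varepsilon]$, and put $\delta=c_1/\ell$ and $k=\varepsilon N/\ell$. If $N$ is large enough and $d\ge N^{11}\ell$, there are row designs $\xi_1,\dots,\xi_d$ such that every centred Gaussian law $\nu$ on $\R^{\mathcal Q}$ satisfies
\[
\#\{i:\nu(B(\xi_i,A))>e^{-k}\}\le\beta d.
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $A$, and $o(\cdot)$ refers to $N\to\infty$, uniformly in $\nu$. In Steps 1--4 we fix $\nu$, draw one random row design $\xi$, and show that the event
\[
\mathcal C=\{\nu(B(\xi,2A))\ge e^{-2k}\}
\]
has probability at most $\beta/2$. Step 5 makes this uniform in $\nu$. Let $E$ be the set of blank slots, and put
\begin{gather*}
\theta=\frac k{\delta^2N},\qquad\lambda=\frac{\sqrt\varepsilon}\ell,\qquad\eta=\sqrt{40}\,\varepsilon^{1/4}\le1,\\
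\Sigma_s=\theta^{-1}I+\sum_{t>s}\phi_{(t,z^t)}\phi_{(t,z^t)}^\top,\qquad
D_s=\log\det(\theta\Sigma_s),\qquad
\lev_s(y)=\phi_{(s,y)}^\top\Sigma_s^{-1}\phi_{(s,y)}.
\end{gather*}
If $\sum_{e\in E}h(m_e)\le2A\delta^2N$, we can split $m_E=m'+m''$, where $m''$ keeps the entries larger than one in absolute value. Then
\begin{equation}\label{eq:split}
|m'|^2\le C\delta^2N,\qquad|m''|_1\le C\delta^2N .
\end{equation}

\medskip\noindent\emph{Step 1: on $\mathcal C$ the determinant is small.}
The vector $m''$ has at most $C\delta^2N$ nonzero entries. After rounding to multiples of $\delta$, each of them takes at most $N$ values. The number of possible rounded vectors is at most $(N^2+1)^{C\delta^2N}\le e^{Ck}$. Thus $\{m_E:m\in B(\xi,2A)\}$ is covered by $e^{Ck}$ balls of squared radius $C\delta^2N$. Since $\theta\delta^2N=k$, Lemma~\ref{lem:gauss}(ii) gives $\nu(B(\xi,2A))\le e^{Ck-D_s/2}$. Hence $D_s\le C_1k$ on $\mathcal C$, with $C_1$ depending only on $A$.

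\medskip\noindent\emph{Step 2: most signal slots have small leverage.}
We have $D_N=0$ and $D_{t-1}-D_t=\log(1+\lev_t(z^t))$. Since $\min(v,1)\le2\log(1+v)$ for $v\ge0$, telescoping gives
\[
\sum_{t=1}^N\one_{D_t\le C_1k}\,\min(\lev_t(z^t),1)\le2C_1k+1 .
\]
Let $J=\{y\in\mathcal Y:\lev_s(y)\le\lambda\}$ and $N'=\#\{j:y^j\notin J\}$. The level $s$ is uniform. Given $s$ and $(z^t)_{t>s}$, each $y^j$ has the same law $\mu$ as $z^s$. Therefore
\begin{equation}\label{eq:Nprime}
\E[\one_{\mathcal C}\,N'/N]\le\PP(D_s\le C_1k,\ z^s\notin J)\le\frac{2C_1k+1}{\lambda N}\le C\sqrt\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: slots of small leverage cannot be fitted.}
Condition on $s$ and $(z^t)_{t>s}$. This fixes $J$ and the set
\[
\mathcal U=\Big\{u:|u|^2\le4k,\ \sum_{e\in E}h(\phi_e^\top u)\le2A\delta^2N\Big\}.
\]
Write $\phi_j=\phi_{(s,y^j)}$, and define
\[
X_j(u)=\one_J(y^j)\,g^j\phi_j^\top u,\qquad
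\Xi=\sup_{u\in\mathcal U}\sum_{j=1}^N\big(X_j(u)-2\eta|X_j(u)|\big)\ge0 .
\]
We claim that
\begin{equation}\label{eq:Xi}
\E\,\Xi=o(\delta N).
\end{equation}
By \eqref{eq:split} and $\delta^2N\ge1$, every $u\in\mathcal U$ has $|\Sigma_s^{1/2}u|\le C\delta^2N$. In particular $|X_j(u)|\le CN$. Apply Lemma~\ref{lem:lines} to $\chi(y)=\lambda^{-1/2}\one_J(y)\Sigma_s^{-1/2}\phi_{(s,y)}$, which does not depend on $x$. This gives
\begin{equation}\label{eq:mean}
N\,\E\sup_{u\in\mathcal U}\big|\E[X_1(u)\mid x]\big|\le N\cdot C\delta^2N\cdot\frac{\sqrt{50\lambda\ell}}N=o(\delta N).
\end{equation}

Given $x$, the processes $X_j$ are i.i.d. Let $X_j'$ be conditionally independent copies, let $\sigma_j$ be independent uniform signs, and put $\psi(v)=v-\eta|v|$. Then
\[
X_j-2\eta|X_j|-X_j'=\psi(X_j)-\psi(X'_j)-\eta|X_j|-\eta|X_j'| .
\]
Jensen's inequality, random exchanges of $X_j$ with $X_j'$, and \eqref{eq:mean} give
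\begin{align}
\E\,\Xi&\le2\,\E\sup_{u\in\mathcal U}\sum_j\big(\sigma_j\psi(X_j)-\eta|X_j|\big)+o(\delta N)\nonumber\\
&\le2\,\E\sup_{u\in\mathcal U}\sum_j\big(2\sigma_jX_j-\eta|X_j|\big)+o(\delta N).\label{eq:sym}
\end{align}
The second line is the contraction principle, applied one index at a time. Indeed, $\psi$ is $2$-Lipschitz, so for any function $G$,
\[
\sup_{u,u'}\big[G(u)+G(u')+\psi(X_j(u))-\psi(X_j(u'))\big]
\le\sup_{u,u'}\big[G(u)+G(u')+2X_j(u)-2X_j(u')\big].
\]

Now fix everything except the signs $\sigma_j$. Let $S=\{j:y^j\in J\}$, and put
\[
\Sigma'=\Sigma_s+\sum_{j\in S}\phi_j\phi_j^\top,\qquad
v=(\Sigma')^{-1}\sum_{j\in S}\sigma_jg^j\phi_j,\qquad
w_e=\phi_e^\top v\quad(e\in E\cup S).
\]
With $m_e=\phi_e^\top u$ we have the identity
\begin{equation}\label{eq:hat}
\sum_j\sigma_jX_j(u)=u^\top\Sigma'v=\frac{u^\top v}\theta+\sum_{e\in E}w_em_e+\sum_{j\in S}w_jm_j .
\end{equation}
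We use two properties of $v$. First,
\[
\E_\sigma\Big[\frac{|v|^2}\theta+\sum_{e\in E}w_e^2\Big]\le\E_\sigma[v^\top\Sigma'v]=\sum_{j\in S}\phi_j^\top(\Sigma')^{-1}\phi_j\le\lambda N .
\]
Second, $w_e$ is a Rademacher sum with variance
\[
\sum_{j\in S}\big(\phi_e^\top(\Sigma')^{-1}\phi_j\big)^2\le\phi_e^\top(\Sigma')^{-1}\phi_e .
\]
This is at most $1$ for $e\in E$ and at most $\lambda$ for $e\in S$. In particular $\E_\sigma\max_{e\in E}|w_e|\le C\sqrt\ell$.

By these bounds, \eqref{eq:split} and $|u|^2/\theta\le4\delta^2N$, the first two terms on the right of \eqref{eq:hat} have expected supremum at most
\[
C\sqrt{\delta^2N}\sqrt{\lambda N}+C\delta^2N\sqrt\ell=o(\delta N).
\]
By Hoeffding's inequality, $\max_{j\in S}|w_j|\le\eta/2$ except with probability $2Ne^{-\eta^2/(8\lambda)}=2N^{-4}$. When this holds, twice the third term in \eqref{eq:hat} is at most the offset $\eta\sum_j|X_j|$ in \eqref{eq:sym}. When it fails, the supremum in \eqref{eq:sym} is at most $CN^2$. This proves \eqref{eq:Xi}.

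\medskip\noindent\emph{Step 4: the probability of $\mathcal C$.}
On $\mathcal C$, Lemma~\ref{lem:gauss}(i) gives $u\in\mathcal U$ with $m=\Phi u\in B(\xi,2A)$. Using \eqref{eq:l1},
\[
\frac{\delta N}{2A}\le\sum_jg^jm_j\le\Xi+2\eta\sum_j|m_j|+\sum_{j\notin S}|m_j|
\le\Xi+C\eta\delta N+C\delta\sqrt{NN'}+C\delta^2N .
\]
Multiply by $\one_{\mathcal C}/(\delta N)$ and take expectations. By \eqref{eq:Nprime} and \eqref{eq:Xi}, $\PP(\mathcal C)\le C\varepsilon^{1/4}+o(1)$. This is at most $\beta/2$ for small $\varepsilon$ and large $N$.

\medskip\noindent\emph{Step 5: uniformity in $\nu$.}
Let $\mathcal F$ be the set of Gaussian laws whose matrix $\Phi$ has all entries in $e^{-N}\mathbb Z\cap[-e^N,e^N]$. Then $\log\#\mathcal F\le CN(\#\mathcal Q)^2\le CN^{11}$. Draw $\xi_1,\dots,\xi_d$ independently. Since $d\ge N^{11}\ell$, Hoeffding's inequality and a union bound give a realization with
\begin{equation}\label{eq:net}
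\#\{i:\nu'(B(\xi_i,2A))\ge e^{-2k}\}\le\beta d\qquad\text{for all }\nu'\in\mathcal F .
\end{equation}

Let $\nu$ be arbitrary. Replace every $\phi_e$ with $|\phi_e|>e^N$ by zero, and round all other entries of $\Phi$ towards zero to multiples of $e^{-N}$. This gives a matrix $\Phi'$ and a law $\nu'\in\mathcal F$. Suppose that $\nu(B(\xi_i,A))>e^{-k}$. No slot of $\xi_i$ has $|\phi_e|>e^N$, since otherwise this probability would be at most $\nu(|m_e|\le CN)\le CNe^{-N}$. Except with probability $e^{-k}/2$, all coordinates of $\gamma$ are at most $N$ in absolute value. In that case $\Phi\gamma$ and $\Phi'\gamma$ differ by at most $3N^6e^{-N}$ on each slot of $\xi_i$. Hence $\nu'(B(\xi_i,2A))\ge e^{-k}/2\ge e^{-2k}$, and \eqref{eq:net} completes the proof.
\end{proof}

The last two lemmas concern uniform sampling.

\begin{lemma}\label{lem:stair}
There are absolute constants $c_3,N_0>0$ with the following property. Let $\Pi$ be uniform and $N_0\le N\le d_2$. Put $s(i)=\lceil iN/d_1\rceil$, $t(j)=\lceil jN/d_2\rceil$ and $M^*_{ij}=2^{s(i)-t(j)}$. Then every prior satisfying Assumption~\ref{as:inv} has
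\[
\pi\big(H^2(P_M,P_{M^*})\le c_3/N\big)\le e^{-c_3Nd}.
\]
\end{lemma}

\begin{proof}
Each value of $s(\cdot)$ is taken by at most $2d_1/N$ rows, and each value of $t(\cdot)$ by at least $d_2/(2N)$ columns. Let $z_1,\dots,z_N$ be independent, with $z_t$ uniform on $\{j:t(j)=t\}$. For a row with $s(i)=s$, put
\[
B_i=\Big\{m:\ \E_z\sum_{t\ge s}\min\{(m_{z_t}-2^{s-t})^2,1\}\le\frac1{16}\Big\},\qquad B_i^+=\bigcup_{1\le a\le2}aB_i .
\]
By \eqref{eq:hel} and Markov's inequality, if $H^2(P_M,P_{M^*})\le c_3/N$ and $c_3$ is small, then at least $4d/5$ rows of $M$ lie in their sets $B_i$. So it suffices to verify the hypothesis of Lemma~\ref{lem:inv} with $\beta=1/5$ and $k=c_4N$, for a small absolute constant $c_4$.

Suppose that $\nu(B_i^+)>e^{-k}$ for more than $d/5$ rows. These rows occupy more than $N/10$ levels $s$. Consider the closed convex sets
\[
C_s(z)=\Big\{m:\ m_{z_s}\ge\frac12,\ \sum_{t\ge s}m_{z_t}^2\le12\Big\}.
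\]
For $m\in B_i$, the sum in the definition of $B_i$ is at most $1/4$ with probability at least $3/4$ over $z$. When this happens, $am\in C_s(z)$ for all $a\in[1,2]$. By Fubini's theorem and Markov's inequality, $\nu(C_s(z))\ge\nu(B_i^+)/2$ with probability at least $1/2$. Hence we can fix $z$ so that $\nu(C_s(z))\ge e^{-2k}$ for at least $N/20$ levels $s$.

Put $\Sigma_s=k^{-1}I+\sum_{t>s}\phi_{z_t}\phi_{z_t}^\top$ and $D_s=\log\det(k\Sigma_s)$. For each of these levels, Lemma~\ref{lem:gauss}(i) gives $u$ with $u^\top\Sigma_su\le16$ and $\phi_{z_s}^\top u\ge1/2$. By the Cauchy--Schwarz inequality, $\phi_{z_s}^\top\Sigma_s^{-1}\phi_{z_s}\ge1/64$, so $D_{s-1}-D_s\ge\log(65/64)$. If $s_0$ is the smallest of these levels, it follows that $D_{s_0}\ge(N/20-1)\log(65/64)$. On the other hand, Lemma~\ref{lem:gauss}(ii) gives $e^{-2k}\le e^{6k-D_{s_0}/2}$, that is, $D_{s_0}\le16k$. This is a contradiction when $c_4$ is small and $N$ is large.
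\end{proof}

\begin{lemma}\label{lem:compress}
Let $\Pi$ be uniform, $\operatorname{rank}(M^*)\le1$ and $L>0$. There is $M'$ of rank at most one with $\|M'\|_\infty\le e^{2L}$ and $\KL(P_{M^*},P_{M'})\le2/L$.
\end{lemma}

\begin{proof}
Write $M^*_{ij}=u_iv_j$. Zero rows and columns are kept as they are. For the others put $a_i=\log|u_i|$ and $b_j=-\log|v_j|$. Let $\zeta$ be the measure on $\R$ that gives mass $1/d_2$ to each $b_j$, and write $|\cdot|$ for Lebesgue measure. Let $G$ be the union of all bounded open intervals $I$ with $\zeta(I)>|I|/L$. It contains every $b_j$. Any compact subset of $G$ is covered by finitely many such intervals with no point in more than two of them, so $|G|\le2L$.

Let $I$ be a compact interval not contained in $G$. Every component of $G\cap I$ has an endpoint outside $G$. Its $\zeta$-measure is at most its length divided by $L$, since otherwise a slightly larger open interval would put that endpoint in $G$. Therefore
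\begin{equation}\label{eq:sun}
\zeta(I)\le|G\cap I|/L .
\end{equation}

Let $\varphi(t)=|G\cap(-\infty,t]|$ and $M'_{ij}=\operatorname{sign}(u_iv_j)\exp(\varphi(a_i)-\varphi(b_j))$. This matrix has rank at most one and entries at most $e^{2L}$ in absolute value. If the closed interval between $a_i$ and $b_j$ lies in $G$, then $M'_{ij}=M^*_{ij}$. Otherwise put $w_{ij}=|\varphi(a_i)-\varphi(b_j)|\le|a_i-b_j|$. The two entries have the same sign, and either
\[
|M^*_{ij}|\le|M'_{ij}|=e^{-w_{ij}}\qquad\text{or}\qquad|M^*_{ij}|\ge|M'_{ij}|=e^{w_{ij}}.
\]
The Kullback--Leibler divergence at this entry is at most $e^{-w_{ij}}$ in the first case, by the Lipschitz property. In the second case it is at most $-\log f(e^{w_{ij}})\le e^{-w_{ij}}$. For fixed $i$, apply \eqref{eq:sun} on each side of $a_i$. The fraction of columns $j$ of this kind with $w_{ij}\le t$ is at most $2t/L$. The average divergence in row $i$ is thus at most $\int_0^\infty e^{-t}(2t/L)\,\dd t=2/L$.
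\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori, Y., P\'al, D., Szepesv\'ari, C.: Improved algorithms for linear stochastic bandits. Advances in Neural Information Processing Systems 24 (2011)

\bibitem[Agapiou and Wang(2024)]{agapiou2024}
Agapiou, S., Wang, S.: Laplace priors and spatial inhomogeneity in Bayesian inverse problems. Bernoulli 30(2) (2024)

\bibitem[Alaya and Klopp(2019)]{alaya2019}
Alaya, M.Z., Klopp, O.: Collective matrix completion. J. Mach. Learn. Res. 20(148) (2019)

\bibitem[Alquier and Ridgway(2020)]{alquier2020}
Alquier, P., Ridgway, J.: Concentration of tempered posteriors and of their variational approximations. Ann. Statist. 48(3), 1475--1497 (2020)

\bibitem[Anderson(1955)]{anderson1955}
Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170--176 (1955)

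\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019}
Bhattacharya, A., Pati, D., Yang, Y.: Bayesian fractional posteriors. Ann. Statist. 47(1), 39--66 (2019)

\bibitem[Cai and Zhou(2013)]{cai2013}
Cai, T., Zhou, W.-X.: A max-norm constrained minimization approach to 1-bit matrix completion. J. Mach. Learn. Res. 14, 3619--3647 (2013)

\bibitem[Castillo(2008)]{castillo2008}
Castillo, I.: Lower bounds for posterior rates with Gaussian process priors. Electron. J. Statist. 2, 1281--1299 (2008)

\bibitem[Cohen and Peng(2015)]{cohen2015}
Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. Proceedings of the 47th ACM Symposium on Theory of Computing (2015)

\bibitem[Cottet and Alquier(2018)]{cottet2018}
Cottet, V., Alquier, P.: 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. Machine Learning 107(3), 579--603 (2018)

\bibitem[Dalalyan(2020)]{dalalyan2020}
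Dalalyan, A.S.: Exponential weights in multivariate regression and a low-rankness favoring prior. Ann. Inst. Henri Poincar\'e Probab. Stat. 56(2), 1465--1483 (2020)

\bibitem[Davenport et~al.(2014)]{Davenport14}
Davenport, M.A., Plan, Y., van den Berg, E., Wootters, M.: 1-bit matrix completion. Information and Inference 3(3), 189--223 (2014)

\bibitem[Foster et~al.(2018)]{foster2018}
Foster, D.J., Kale, S., Luo, H., Mohri, M., Sridharan, K.: Logistic regression: the importance of being improper. Conference on Learning Theory (2018)

\bibitem[Hatami et~al.(2022)]{hatami2022}
Hatami, H., Hosseini, K., Lovett, S.: Sign-rank vs.\ discrepancy. Theory of Computing 18(19) (2022)

\bibitem[Klopp et~al.(2015)]{klopp2015}
Klopp, O., Lafond, J., Moulines, \'E., Salmon, J.: Adaptive multinomial matrix completion. Electron. J. Statist. 9, 2950--2975 (2015)

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. Conference on Learning Theory (2015)

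\bibitem[Mai(2024)]{mai2024}
Mai, T.T.: Concentration properties of fractional posterior in 1-bit matrix completion. arXiv preprint (2024)

\bibitem[Matsuda(2026)]{matsuda2026}
Matsuda, T.: Empirical Bayes 1-bit matrix completion. arXiv:2605.09509 (2026)

\bibitem[Pollack and Roy(1993)]{pollack1993}
Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris S\'er. I 316, 573--577 (1993)

\bibitem[Russo and Van Roy(2013)]{russo2013}
Russo, D., Van Roy, B.: Eluder dimension and the sample complexity of optimistic exploration. Advances in Neural Information Processing Systems 26 (2013)

\bibitem[Srebro et~al.(2004)]{srebro2004}
Srebro, N., Alon, N., Jaakkola, T.: Generalization error bounds for collaborative prediction with low-rank matrices. Advances in Neural Information Processing Systems 17 (2004)

\bibitem[Talagrand(1990)]{talagrand1990}
Talagrand, M.: Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. Amer. Math. Soc. 108(2), 363--369 (1990)

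\bibitem[Tolbert(2026)]{tolbert2026}
Tolbert, C.: Nuclear norm-regularized Bayesian matrix completion. arXiv:2609.30078 (2026)

\bibitem[Warren(1968)]{warren1968}
Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167--178 (1968)

\end{thebibliography}
\end{document}
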